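# Optimal Control of Joint Multi-Virus Infection and Information Spreading Can Be a Perpetual Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malware and warnings about it spread at the same time, and a defender must decide when to patch and when to warn. For the two-virus Susceptible-Warned-Infected-Recovered-Susceptible (SWIRS) model, Taynitskiy et al. (2020) stated that every optimal control is non-increasing in time. We show that the optimal defence may instead have to cycle forever, although the model has no forcing, discounting or switching costs.

First, for linear infection costs and utilities and concave control costs, we solve the long-run problem on an open set of parameters, for initial states in any prescribed compact set. The optimal regime is a unique periodic orbit: treat the stronger virus, then both, then the weaker one, then neither. Every optimal control follows this rotation outside a set of times whose size is bounded independently of the horizon.

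Second, for an explicit family of rates with widely separated scales, we find the asymptotically sharp threshold for eradicating the stronger virus. In a range above this threshold a pulsed information campaign eradicates it. No convergent campaign does, whatever treatments are applied.

## 1. Introduction

A defender of a large network can cure infected devices and warn healthy ones. Both actions are costly, so their timing matters. A central aim of epidemic control theory is to show that a simple schedule is enough.

Taynitskiy et al. (2020) combined information spreading with two competing viruses in the SWIRS model. Their Proposition 3 states that all three optimal controls are non-increasing, for concave and for strictly convex costs. The goal of this work is to find what optimal policies in that model look like over long horizons, and what is lost by insisting on simple ones.

Threshold policies have been derived for many related problems (Behncke, 2000; Khouzani et al., 2012; Eshghi et al., 2016), most recently by Adu-Boahen et al. (2026) and Park et al. (2026). Pugliese Carratelli et al. (2025) give a stochastic setting in which a constant intervention is optimal. Recurrent interventions appear in numerical studies with waning immunity (Grass et al., 2024).

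In control theory, the test of Bittanti et al. (1973) detects when oscillation improves on a steady state, but it does not identify the best regime. Bayen et al. (2020) study periodic improvement in the chemostat. Periodic or stationary regimes suffice in planar problems (Artstein and Bright, 2010), whereas the SWIRS model has dimension four. Trélat and Zhang (2018) obtain periodic turnpikes from an assumed dissipation inequality. Finally, switching between environments is known to change which species survive (Benaïm and Lobry, 2016; Noronha and Kaneko, 2026).

In this paper we prove two main results.

- Proposition 2 determines the globally optimal long-run regime, for linear state costs and concave control costs, on an open set of parameters. It is a unique four-phase cycle. We know of no earlier theorem of this kind for an autonomous, undiscounted multi-virus model.
- Proposition 3 shows, for an explicit family of rates, that perpetual oscillation can be necessary for eradication. This does not depend on the costs.

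Together they disprove the monotone structure for both classes of control costs. The earlier argument infers that the switching functions decrease from their sign and their terminal derivatives, which is not sufficient.

The paper proceeds as follows. Section 2 presents the model and the mechanism behind the cycle. Section 3 gives the structure of the optimal control. Section 4 treats eradication, and Section 5 concludes.

## 2. Deterministic population model

### 2.1 Model formulation

Let $S,W,I_1,I_2$ and $R=1-S-W-I_1-I_2$ be the fractions of susceptible, warned, infected and recovered nodes. We write $\beta_i,b_i$ for the infection rates $\beta_i^S,\beta_i^W$ of Taynitskiy et al. (2020). The model is

$$
\begin{aligned}
\dot S&=\gamma R-kSW-(\beta_1I_1+\beta_2I_2)S-u_3S,\\
\dot W&=kSW+u_3S-(b_1I_1+b_2I_2)W-\sigma_3W,\\
\dot I_1&=I_1(\beta_1S+b_1W-\varepsilon I_2-\sigma_1-u_1),\\
\dot I_2&=I_2(\beta_2S+b_2W+\varepsilon I_1-\sigma_2-u_2).
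\end{aligned}\tag{1}
$$

The second virus is the stronger one, since it takes over nodes infected by the first. The treatments $u_1,u_2$ and the information campaign $u_3$ are measurable with values in $[0,1]$. The state space is
$$\Omega=\{S,W,R\ge0,\ I_1,I_2>0\}.$$
We write $\operatorname{Var}$ for total variation on $[0,T]$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Optimal control of epidemics

The aggregated cost is
$$
J_T=\int_0^T\Big(f_1(I_1)+f_2(I_2)+\sum_{i=1}^3h_i(u_i)-L(W)-g(R)\Big)dt .
$$
Until the end of Section 3 we take $f_i=a_iI_i$, $L=\ell W$ and $g=g_0R$. Each $h_i$ is continuous and concave, with $h_i(0)=0$ and $h_i(1)=c_i$. The ten rates and seven prices form a vector $\theta\in(0,\infty)^{17}$.

It suffices to treat $h_i(u)=c_iu$, for which optimal controls exist. Indeed, $h_i(u)\ge c_iu$ with equality at $0$ and $1$, and bang-bang controls are weakly dense. So the two problems have the same infimum, and a control that is optimal for the concave problem is optimal for the linear one.

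Put $x=(S,W)$. The first two equations of (1) have the form
$$
\dot x=F(x,u_3)-I_1X_1(x)-I_2X_2(x),\qquad X_i=(\beta_iS+\gamma,\ b_iW).
$$
Solving the last two equations for $u_1,u_2$ turns the running cost into
$$
\mathcal C-\frac{d}{dt}(c_1\log I_1+c_2\log I_2),\qquad
\mathcal C=A_0+A_SS+A_WW+A_1I_1+A_2I_2+c_3u_3. \tag{2}
$$
Here $A_0$ is a constant and
$$
\begin{aligned}
A_S&=c_1\beta_1+c_2\beta_2+g_0, & A_W&=c_1b_1+c_2b_2+g_0-\ell,\\
A_1&=a_1+g_0+\varepsilon c_2, & A_2&=a_2+g_0-\varepsilon c_1 .
\end{aligned}
$$
Thus the two prevalences act as controls for $x$. Their actions do not commute:
$$
[X_1,X_2]=DX_2\,X_1-DX_1\,X_2=\big(\gamma(\beta_2-\beta_1),\,0\big). \tag{3}
$$
A variation in the style of Goh (1966) shows that this rules out partial treatment of both viruses at once, for almost all parameters.

**Proposition 1.** *If $(\beta_2-\beta_1)(A_1b_2-A_2b_1)\ne0$, no optimal control keeps $(u_1,u_2)$ in a compact subset of $(0,1)^2$ on a time interval.*

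*Proof.* On such an interval, all $C^1$-small, compactly supported changes of $I_1,I_2$ are admissible. Keep $u_3$ and all later controls fixed, and let $p$ be the adjoint variable of $x$. The first variation gives $p\cdot X_i=A_i$.

Now add $\dot\phi_i$ to $I_i$, where
$$\phi=\delta\rho^2\zeta(t)\big(\cos(t/\rho),\ \pm\sin(t/\rho)\big),$$
$\zeta$ is a bump function, $\delta$ is small and $\rho\to0$. By the Riemann–Lebesgue lemma, $x$ changes by $-\sum_j\phi_jX_j+o(\rho^2)$. The cost therefore changes by
$$
\int\sum_{i,j}(p\cdot DX_iX_j)\dot\phi_i\phi_j\,dt+o(\rho^3)
=\pm\tfrac12\delta^2\rho^3\int\zeta^2\,p\cdot[X_1,X_2]\,dt+o(\rho^3).
$$
Optimality and (3) force $p_S=0$. Then $A_i=p_Wb_iW$, so $A_1b_2=A_2b_1$, a contradiction. ∎

## 3. Structure of optimal control

The next result shows what replaces the steady policy.

**Proposition 2.** *Let the costs be as in Section 2.2, and let $K\subset\Omega$ be compact. There is a non-empty open set $\Theta\subset(0,\infty)^{17}$, on which $b_i<\beta_i$, $\beta_1<\beta_2$, $b_1<b_2$ and $c_3<\min(c_1,c_2)$, with the following property.*

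*For $\theta\in\Theta$, system (1) has a periodic trajectory $\Gamma$ on which all five fractions are positive, $u_3=1$, and $(u_1,u_2)$ runs once per period through*
$$(0,1)\to(1,1)\to(1,0)\to(0,0).$$
*Let $\Pi$ be its period and $\lambda$ its mean cost.*

*(a) Up to a time shift, $\Gamma$ is the only periodic or stationary process in $\Omega$ with mean cost at most $\lambda$.*

*(b) For initial states in $K$, $\inf J_T=\lambda T+O(1)$. Moreover, every control satisfies*
$$J_T\ge(\lambda+c)T-C(1+\operatorname{Var}u_i),\qquad i=1,2.$$

*(c) For each $\delta>0$ there is $N$, independent of $T$, such that every optimal process starting in $K$ satisfies the following for all $t\in[0,T]$ outside $N$ intervals of unit length. On $[t,t+\Pi]$, the state is $\delta$-close to a time shift of $\Gamma$, $u_3=1$, and the treatments are those of this shift with each switching time moved by at most $\delta$.*

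We start from parameters at which (3) vanishes and a steady state is globally optimal. For nearby parameters we rescale around this state and solve the limit problem. We then transfer its solution back to (1).

### 3.1 Reference parameters and stability analysis

For small $m>0$, define $\theta_0$ by
$$
\begin{gathered}
\gamma=\varepsilon=1,\quad k=\beta_1=\beta_2=8,\quad b_1=4,\quad b_2=6,\quad c_1=c_2=\tfrac12,\quad c_3=\tfrac18,\\
a_1=\tfrac32+20m,\quad a_2=\tfrac52+22m,\quad \ell=3-24m,\quad g_0=2-16m,\\
\sigma_1=1-I_2^*,\quad \sigma_2=\tfrac54+I_1^*,\quad \sigma_3=2-4I_1^*-6I_2^*,
\end{gathered}
$$
where $I_i^*>0$ and $I_1^*+I_2^*=\frac14$. Then $x^*=(\frac18,\frac18)$, $I=I^*$, $u=(\frac12,\frac12,1)$ is a steady state. Let $\lambda_s$ be its cost. To fix the ratio $I_1^*/I_2^*$, put
$$
H=\begin{pmatrix}80&-64m\\-64m&128m\end{pmatrix},\qquad
Q_{ij}=\tfrac18I_i^*I_j^*\,X_i(x^*)^{\mathsf T}HX_j(x^*),
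$$
and require $Q_{11}=Q_{22}$. Define
$$Q=2(Q_{11}-Q_{12}),\qquad \eta=\Big(\frac{Q_{11}-Q_{12}}{Q_{11}+Q_{12}}\Big)^{1/2}.$$
Both are positive, because $H$ is positive definite and the vectors $X_i(x^*)=(2,b_i/8)$ are independent. Also $\eta\to0$ as $m\to0$.

**Lemma 1.** *For small $m$, the following hold at $\theta_0$.*

*(i) Every state in $\Omega$ can be steered arbitrarily close to the steady state.*

*(ii) There is a smooth function $V_0(x)$ on $[0,1]^2$, with $dV_0(X_i)=A_i$ near $x^*$, such that on all of $\Omega$*
$$\mathcal C+\dot V_0-\lambda_s\ge c\big(|x-x^*|^2+1-u_3\big).$$
*Near $x^*$ the left side depends only on $(x,u_3)$. Its Hessian in $x$ at $(x^*,1)$ is $H$.*

*Proof.* (i) Take $u_3=1$ and $u_i=(1+I_i-I_i^*)/2$. Then $W>0$ for $t>0$. The Volterra-type function
$$U=\int_{1/8}^S\frac{8a-1}{8a+1}\,da+W-\tfrac18\log W+\sum_i(I_i-I_i^*\log I_i)$$
satisfies
$$\dot U=-\frac{40(S-\frac18)^2}{8S+1}+\Big(W-\frac18\Big)\Big(\frac SW-1\Big)-\frac12\sum_i(I_i-I_i^*)^2 .$$
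The middle term is at most $(\sqrt S-\sqrt{1/8})^2\le8(S-\frac18)^2/(8S+1)$. LaSalle's principle gives convergence to the steady state.

(ii) Choose a smooth $\Lambda$ with $\Lambda'=1/W$ for $W\ge1/400$, and $400\le\Lambda'\le1/W$ for smaller $W$. Put $V_0=\frac12\log(8S+1)+m\Lambda(W)$. We have $A_S=10-16m$, $A_W=4+8m$ and $A_i=4+mb_i$. Hence $\mathcal C+\dot V_0=A_0+\Phi^0+m\Phi^1$, where
$$
\begin{aligned}
\Phi^0&=10S+\frac{u_3}8+\frac{4(1-(1+u_3)S)}{8S+1},\\
\Phi^1&=8W-16S+(1-W\Lambda')\sum_ib_iI_i+W\Lambda'(8S-\sigma_3)+u_3S\Lambda'.
\end{aligned}
$$
The function $\Phi^0$ is affine in $u_3$, and
$$\Phi^0(S,1)=\frac{23}8+\frac{5(8S-1)^2}{4(8S+1)},\qquad \Phi^0(S,0)>2.99 .$$
Thus $\Phi^0-\frac{23}8\ge c((S-\frac18)^2+1-u_3)$. For small $m$ it remains to consider $S\ge\frac1{10}$ and $u_3\ge\frac12$.

If $W\le1/400$, then $\Phi^1\ge3$, which exceeds its steady value $1-\sigma_3$. Otherwise
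$$\Phi^1+\sigma_3=\big(\sqrt{8W}-\sqrt{u_3S/W}\big)^2+2\sqrt{8u_3S}-8S .$$
The last two terms equal $1+O((S-\frac18)^2+1-u_3)$. This gives the inequality, and differentiation gives $H$. ∎

### 3.2 Rescaling near the steady state

Let $\theta$ be close to $\theta_0$. Near $(\frac18,\frac18)$ define a one-form $\omega$ by $\omega(X_i)=A_i$, as in the Green's theorem method of Miele (1962). Then
$$\mathcal C=\Phi(x,u_3)-\omega(\dot x),\qquad \Phi=A_0+A_SS+A_WW+c_3u_3+\omega(F).$$
At $\theta_0$ we have $\omega=dV_0$.

From now on $x^*$ is the nondegenerate minimizer of $\Phi(\cdot,1)$, $\lambda_s$ is the minimum, and $I^*,u^*$ are the corresponding steady values. All depend smoothly on $\theta$. The numbers $Q,\eta$ stay fixed. Define linear coordinates $\xi_1,\xi_2$ by
$$x-x^*=-\tfrac12(\xi_1+\eta\xi_2)I_1^*X_1(x^*)+\tfrac12(\xi_1-\eta\xi_2)I_2^*X_2(x^*).$$
At $\theta_0$ the quadratic part of $\Phi(\cdot,1)$ is $Q(\xi_1^2+\xi_2^2)$.

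Integrate $\omega$ first along the $\xi_1$-axis and then in the $\xi_2$-direction. This gives $\omega=dV+M\,d\xi_1$, with $M=0$ on $\{\xi_2=0\}$. By (3),
$$d\omega(X_1,X_2)=-\gamma(\beta_2-\beta_1)\,\omega(\partial_S).$$
Since $\omega(\partial_S)>0$ and $(d\xi_2\wedge d\xi_1)(X_1,X_2)<0$, we obtain
$$M=2Q\kappa\,\xi_2\,\widetilde M(x,\theta).$$
Here $\widetilde M$ is smooth, $\widetilde M(x^*,\theta)=1$, and $\kappa$ is a smooth positive multiple of $\beta_2-\beta_1$. The set $\Theta$ will be a small neighbourhood of $\theta_0$ intersected with $\{\kappa>0\}$.

After adding a constant, extend $V$ by a fixed cutoff to a function $C^1$-close to $V_0$. Rescale by
$$\xi=\kappa^2(d,s),\qquad I_1=I_1^*(1+\tfrac\kappa2y_1),\qquad I_2=I_2^*(1-\tfrac\kappa2y_2),\qquad u_3=1-\kappa^4v .$$
Measure time in units of $\kappa$, and denote derivatives in this time by primes. Put
$$Z=(d,s,y_1,y_2),\qquad r=\frac{y_1+y_2}2,\qquad \mathcal L=\frac{\mathcal C+\dot V-\lambda_s}{Q\kappa^4}.$$
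The following bounds hold on all of $\Omega$, uniformly in $\theta$:
$$
\begin{gathered}
|y_i'|+\kappa|y_i|\le C,\qquad \mathcal L\ge c(d^2+s^2+v)-Cr^2,\\
|d'-r|+\big|\eta s'-\tfrac12(y_1-y_2)\big|\le C\big(\kappa|d|+\kappa|s|+\kappa^3v\big).
\end{gathered}\tag{4}
$$
The first is immediate from (1). The last follows from
$$\dot x=-\sum_i(I_i-I_i^*)X_i(x^*)+O(|x-x^*|+1-u_3).$$
For the bound on $\mathcal L$, use $\mathcal C+\dot V=\Phi-M\dot\xi_1$ and Young's inequality near $x^*$. Away from $x^*$, use Lemma 1(ii) and continuity in $\theta$.

On bounded sets of $Z$, the function $\mathcal L$ is affine in $v$ with slope at least $c$. For $v=0$, the rescaled system and $\mathcal L$ extend smoothly to $\kappa=0$ by Taylor's formula. At $\theta_0$ they become
$$
d'=r,\qquad \eta s'=\tfrac12(y_1-y_2),\qquad y_i'=w_i\in[-1,1],\qquad \mathcal L=d^2+s^2-2sr, \tag{5}
$$
where $w_1=1-2u_1$ and $w_2=2u_2-1$. Equivalently, $|d''|+\eta|s''|\le1$. Without the term $-2sr$, this is a two-input version of Fuller's problem (see Zelikin and Borisov, 1994).

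A *segment* is a trajectory on a compact interval $[t_0,t_1]$ with $r=0$ at both ends. It is a *rising arc* if $r>0$ in between, and a *falling arc* if $r<0$. Given a number $\nu$ and a function $P(Z)$, the *action* is
$$\mathcal A=\int_{t_0}^{t_1}(\mathcal L-\nu)\,dt+P(Z(t_1))-P(Z(t_0)).$$
We write $P'$ for the derivative of $P$ along a trajectory. Our aim is to choose $\nu$ and $P$ so that exactly two arcs have zero action and all others have positive action.

### 3.3 The limit problem

Problem (5) is invariant under $Z\mapsto-Z$. Let $\mathcal F$ be the family of rising arcs on which each $w_i$ switches once, from $1$ to $-1$. Place such an arc on $[-\tau,\tau]$. Then $w_1$ switches at some time $-\eta h$, $w_2$ switches at $\eta h$, and
$$r=\tau-\max(|t|,l),\qquad s=e_0+e_1t+h(\tau-\varrho(t)),\qquad l=\eta|h| .$$
Here $\varrho=|t|$ for $|t|\ge l$, and $\varrho=(t^2+l^2)/2l$ otherwise. With $d_0=d(0)$, the family has coordinates $(\tau,h,d_0,e_0,e_1)$. For $h>0$, the integral of $\mathcal L$ is a polynomial in these coordinates and $\eta$:
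$$
\int\mathcal L\,dt=2\tau\Big(d_0^2+\tfrac2{15}\big(\tau^2-\tfrac54\big)^2-\tfrac5{24}\Big)
+\int_{-\tau}^{\tau}\big(e_0+e_1t+(h-1)(\tau-|t|)\big)^2dt+O(\eta^2). \tag{6}
$$

Put $\tau_0=\sqrt5/2$. On the slice $d_0=e_0=e_1=0$, the mean of $\mathcal L$ has a nondegenerate local minimum $\nu_0=-\frac5{24}+O(\eta^2)$ at $(\tau,h)=(\tau_0,1)+O(\eta^2)$. Call this arc $\alpha$. It runs from a point $-Z^+$ to $Z^+$, so $\alpha$ and $-\alpha$ form a closed orbit.

Fix a smooth, odd, compactly supported function $\zeta(Z)$ that equals $1$ near $(\frac58,0,0,0)$. Take $\nu=\nu_0$ and $P=P_0:=\mu s\zeta(Z)$. On $\mathcal F$ near $\alpha$, the boundary term of $\mathcal A$ is $2\mu e_0$. Choose $\mu=O(\eta^2)$ so that $\partial_{e_0}\mathcal A(\alpha)=0$. The derivatives in $d_0$ and $e_1$ vanish by time reflection.

Thus $\alpha$ is a critical point of $\mathcal A$ on $\mathcal F$, and $\mathcal A(\alpha)=0$. By (6), the Hessian is positive definite on a ball around $(\tau_0,1,0,0,0)$ that does not depend on small $\eta$. Note also that $|P_0|\le C\eta^2$ and $|P_0'|\le C\eta$.

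**Lemma 2.** *For small $\eta$, every arc of (5) other than $\pm\alpha$ has positive action. Every Pontryagin multiplier of $\alpha$, viewed as a minimizer among segments, is normal. Each of its two switching functions has exactly one zero, and this zero is simple.*

*Proof.* Consider any sequence $\eta\to0$ and any rising arcs with $\mathcal A\le0$. Write $e=s-r$, so that $\mathcal L=d^2-r^2+e^2$.

**Step I. Localization.** Write the range of $d$ as $[d_0-\tau^2/2,\ d_0+\tau^2/2]$, and put $t=0$ where $d=d_0$. Use $z=d$ as the variable along the arc. Since $\partial_z(r^2/2)=d''$, we have
$$r\le\bar r:=\sqrt{\tau^2-2|z-d_0|}.$$
For any $a>0$, substituting $dt=dz/r$ gives
$$
\int(d^2-r^2+a)\,dt=2\tau\Big(d_0^2+\tfrac2{15}\big(\tau^2-\tfrac54\big)^2+a-\tfrac5{24}\Big)+\mathcal D, \tag{7}
$$
where
$$\mathcal D=\int(\bar r-r)\Big(1+\frac{z^2+a}{r\bar r}\Big)dz\ge0 .$$

For $a=-\nu_0-C\eta$, the left side of (7) is non-positive. Hence $\tau\to\tau_0$, $d_0\to0$ and $\mathcal D\to0$. In particular $\int(1/r-1/\bar r)\,dz\to0$. So the time interval tends to $[-\tau_0,\tau_0]$, and
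$$d\to E(t):=\tau_0t-\tfrac12t|t|\quad\text{in }C^1 .$$

From now on take $a=-\nu_0$. Then (7) and $|P_0|\le C\eta^2$ give $\int e^2\le C\eta^2$. Since $|s''|\le1/\eta$, on each interval of length $\eta^{2/3}$ the function $e$ is within $C\eta^{1/3}$ of an affine function. It follows that $|e|\le C\eta^{1/3}$ and $|s'|\le C\eta^{-1/3}$.

Thus $s\to\tau_0-|t|$ uniformly, and the endpoints tend to $\mp(\frac58,0,0,0)$. The boundary term is $\mu(s(t_0)+s(t_1))=o(\eta^2)$.

**Step II. The sharper bound $\int e^2=o(\eta^2)$.** For $z<d_0$, the quantity $(\bar r^2-r^2)/2$ is the integral of $1-d''$ from the left endpoint to $z$. For $z>d_0$, it is the integral of $1+d''$ from $z$ to the right endpoint. Both integrands are at least $\eta|s''|$.

In $\mathcal D$ this quantity is multiplied by $\frac2{r+\bar r}\big(1+\frac{z^2+a}{r\bar r}\big)$, which tends to $7/(6\tau_0)$ at $t=0$. For fixed small $\delta$, Fubini's theorem therefore gives
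$$\mathcal D\ge\Big(\frac{7\tau_0}6-C\delta\Big)\int_{-\delta}^\delta|t|\,\eta|s''|\,dt .$$
The density $\eta|s''|$ is at most $1$. Its mass on $[-\delta,\delta]$ is at least $(2-o(1))\eta$, because $s\to\tau_0-|t|$. So the last integral is at least $(1-o(1))\eta^2$. Letting $\delta\to0$, we obtain
$$0\ge\mathcal A\ge-2\tau_0\big(\nu_0+\tfrac5{24}\big)+\frac{7\tau_0}6\eta^2+\int e^2\,dt+o(\eta^2). \tag{8}$$

For $\alpha$ itself we have $d_0=0$ and $\tau=\tau_0+O(\eta^2)$. Outside $|t|<l$ we have $r=\bar r$ and $e=O(\eta^2)$. Inside, $d''=0$, $\eta|s''|=1$ and $e=O(\eta)$. Hence
$$0=\mathcal A(\alpha)=-2\tau_0\big(\nu_0+\tfrac5{24}\big)+\frac{7\tau_0}6\eta^2+o(\eta^2).$$
Comparison with (8) proves the bound.

**Step III. Minimizers.** Fix a small $\eta$ and minimize $\mathcal A$ over the rising arcs with $\mathcal A\le0$. By Step I, a minimizing sequence has a subsequence that converges uniformly to a segment.

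Any segment whose $d$-component is $C^1$-close to $E$ consists of one long rising arc, some short arcs, and the set $\{r=0\}$. Short arcs have positive action by Step I, and the integrand $\mathcal L-\nu_0+P_0'$ is positive on $\{r=0\}$. So the minimum is attained by an arc, and this arc is a local minimizer among all segments.

Apply Pontryagin's principle with the endpoint constraints $r=0$. An abnormal multiplier would force $d''\equiv1$ or $d''\equiv-1$, which is impossible. Write the adjoint variables of $d'$ and $s'$ as $2\psi$ and $2\eta\chi$. Then
$$w_1=-\operatorname{sign}(\psi+\chi),\qquad w_2=-\operatorname{sign}(\psi-\chi),$$
$$\psi'=s+\int_{t_0}^td\,dt,\qquad \eta\chi''=e,\qquad \chi(t_0)=0,\qquad 2\eta\chi'(t_0)=\mu .$$
By Step II, $\chi\to0$ in $C^1$ as $\eta\to0$. Since $E$ is odd and $|E|\le\frac58$,
$$\psi'\to\tau_0-|t|+\int_{-\tau_0}^tE\,dt\ \ge\ \tfrac38(\tau_0-|t|)$$
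uniformly. Also $\psi(0)\to0$, since $d''\to-\operatorname{sign}t$ weakly.

Hence each of $\psi\pm\chi$ has exactly one zero, and it is simple. The minimizer lies in $\mathcal F$. By Step I its coordinates tend to $(\tau_0,1,0,0,0)$, so strict convexity identifies it with $\alpha$. The minimum is therefore zero, and only $\alpha$ attains it. Falling arcs are handled by symmetry. ∎

### 3.4 The periodic orbit of the SWIRS model

Fix $m$, and hence $\eta$, so that Lemmas 1 and 2 hold and $-\nu_0-\sup|P_0'|>\frac15$.

**Lemma 3.** *Let $\theta$ be close to $\theta_0$, with $\kappa>0$. There are a number $\nu$, a smooth compactly supported function $P$, and arcs $\alpha_\pm$ of the rescaled system, close to $\nu_0$, $P_0$ and $\pm\alpha$, with these properties.*

*(i) The arcs $\alpha_\pm$ form a closed orbit with $u_3=1$ and the switching pattern of $\pm\alpha$. Both have zero action.*

*(ii) Every other arc has positive action. For fixed $\theta$, any sequence of arcs whose action per unit time tends to zero approaches $\{\alpha_+,\alpha_-\}$.*

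*(iii) On any interval of length $T$ on which $r$ does not change sign, $\mathcal A\ge T/10-C(\theta)$.*

*Proof.* **Step I. Construction.** Let $\mathcal F_\pm$ be the families of arcs near $\pm\alpha$ with $v=0$ and the same switching pattern. They are parametrized smoothly by the initial point on $\{r=0\}$ and the two switching times. Let $\mathcal N\in\mathbb R^6$ be the pair of mismatches, on $\{r=0\}$, between the end of each arc and the start of the other.

At $\theta_0$, the derivative $D\mathcal N$ at $(\alpha,-\alpha)$ is onto. Indeed, on $\mathcal F$,
$$d(\pm\tau)=d_0\pm\tfrac12(\tau^2-l^2),\qquad s(\pm\tau)=e_0\pm e_1\tau,\qquad s'(\pm\tau)=e_1\mp h .$$
Write the falling arc as the negative of an arc with barred coordinates. To first order, the four mismatches in $s,s'$ are
$$\tau(e_1-\bar e_1)\pm(e_0+\bar e_0),\qquad \bar h-h\pm(e_1+\bar e_1).$$
These are independent. The two mismatches in $d$ are adjusted separately by $d_0$ and $\tau$.

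Obtain $P$ from $P_0$ by adding, with cutoffs, linear functions on $\{r=0\}$ centred at $\pm Z^+$. Call their coefficients $\pi\in\mathbb R^6$. This adds $\pi\cdot\mathcal N$ to the total action of the two arcs.

For $(\theta,\nu,\pi)$ near $(\theta_0,\nu_0,0)$, the action has a unique nearby critical point $\alpha_\pm$ on each family. At the base point, the derivative of their mismatch in $\pi$ is $-D\mathcal N\,\mathcal H^{-1}D\mathcal N^{\mathsf T}$, where $\mathcal H$ is the positive definite Hessian of the total action. This matrix is invertible, so we can choose $\pi(\theta,\nu)$ with $\mathcal N=0$.

The derivative of the total action in $\nu$ is then minus the period. Choose $\nu(\theta)$ to make the total action zero. Finally, add a small constant to $P$ near $Z^+$ so that both actions vanish. This proves (i).

**Step II. Localization.** We claim that, as $\theta\to\theta_0$, arcs of duration $T$ with $\mathcal A\le o(1)T$ approach $\{\pm\alpha\}$. By (4),
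$$\mathcal L-\nu+P'\ge c(d^2+s^2+v)+\tfrac15-Cr^2. \tag{9}$$
Write $r^4=r^3d'+r^3(r-d')$ and integrate the first term by parts. Then (4) gives
$$\int r^4\le C\int r^2(|d|+|s|)+C\int v,$$
so $\int r^4\le C\int(d^2+s^2+v)$. Together with (9), this bounds the mean of $d^2+s^2+v+r^4$ over the arc.

We cannot have $T\to0$, because $|r|\le CT$ would contradict (9). For $T\ge1$, the mean bound and (4), applied on unit intervals, give $\sup|d|\le C(\sqrt T+\kappa^3T)$. Since $r$ has one sign,
$$\frac1T\int|r|\le\frac{2\sup|d|}T+C\kappa\le C(T^{-1/2}+\kappa).$$
By Hölder's inequality, the mean of $r^2$ is at most $C(T^{-1/2}+\kappa)^{2/3}$. For large $T$ and small $\kappa$, this contradicts (9), even if we only assume $\mathcal A\le T/10$.

The same argument proves (iii). If $r$ does not vanish at the ends, the integration by parts only adds a term bounded by $C(\theta)$.

So $T$ stays in a compact subset of $(0,\infty)$. The $y_i$ are uniformly Lipschitz. The functions $d\pm\eta s$ are bounded in $L^2$, and their derivatives differ from $y_1,y_2$ by $o(1)$ in $L^1$. Hence $Z$ is bounded, and a subsequence converges uniformly to a segment of (5) on which $r$ does not change sign. Its action is non-positive, because $v$ enters $\mathcal L$ with a positive coefficient. By Lemma 2 it is $\pm\alpha$, since $\alpha$ cannot be followed by itself.

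**Step III. Minimizers.** As in Lemma 2, the least action among rising arcs is attained by an arc near $\alpha$, and this arc is a local minimizer among segments. Normalize its Pontryagin multiplier and let $\theta\to\theta_0$.

The coefficients of the adjoint system converge in $L^1$, since $v$ enters them with a factor $O(\kappa^2)$ and $\int v$ is bounded. The treatments converge weakly. So every limit of the multipliers is a multiplier of $\alpha$.

The derivatives of the two treatment switching functions contain no controls, because $u_i$ enters the equation for $\log I_i$ with a constant coefficient and $u_3$ does not multiply $I_i$. These switching functions therefore converge in $C^1$. By Lemma 2, the multiplier is normal and each of them has exactly one zero, which is simple.

The coefficient of $v$ in the minimized Hamiltonian is at least $c-O(\kappa^3)>0$, so $v=0$. The minimizer is thus a critical point in $\mathcal F_+$, and it equals $\alpha_+$. Falling arcs are treated in the same way.

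The last assertion of (ii) follows by compactness. By Step II the arcs in question are near $\pm\alpha$, and any limit of them is a segment of zero action. ∎

### 3.5 Proof of Proposition 2

Let $\Gamma$ be the closed orbit of Lemma 3. Its mean cost is $\lambda=\lambda_s+Q\kappa^4\nu$. Along it, $(w_1,w_2)$ runs through $(1,1)$, $(-1,1)$, $(-1,-1)$, $(1,-1)$. This is the stated order of treatments.

**Step I. The lower bound and (a).** Given a process on a finite interval, define a non-negative function $\mathcal E(t)$ as follows.

- On each arc, $\mathcal E$ is the action of that arc per unit time.
- On $\{r=0\}$, $\mathcal E$ is the left side of (9), which is at least $\frac15$.
- On the at most two remaining end intervals, $\mathcal E=\frac1{10}$.

The functions $V,P$ are bounded, and $\log I_i(T)\le0$. So (2) and Lemma 3 give, for initial states in $K$,
$$J_T-\lambda T\ge c\int\mathcal E\,dt-C. \tag{10}$$

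For a periodic process all boundary terms cancel. If $r$ never vanishes, Lemma 3(iii) shows that the mean cost exceeds $\lambda$. Otherwise one period is a segment. Its action is positive unless it consists only of the arcs $\alpha_\pm$. This proves (a).

**Step II. Proof of (b).** At the steady state of $\theta_0$, the linearization with inputs $u_1,u_2$ is controllable, because $X_1,X_2$ are independent. So this state has a neighbourhood whose points can be joined in unit time, for all $\theta$ near $\theta_0$.

Shrink $\Theta$ so that this neighbourhood contains $\Gamma$ and can be reached from $K$ in bounded time. This is possible by Lemma 1(i) and compactness. Steering to $\Gamma$ and following it costs $\lambda T+O(1)$. With (10), this proves the first claim.

Now consider time windows of three periods. Suppose that $\int\mathcal E\to0$ over a sequence of windows. By Lemma 3(ii), all but a set of vanishing measure in each window is covered by arcs approaching $\alpha_\pm$. The trajectories are uniformly Lipschitz, so they approach time shifts of $\Gamma$. The controls then converge weakly, and eventually both treatments have variation at least $\frac12$ on the window.

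Hence on every window either $\int\mathcal E\ge c$, or both variations are at least $\frac12$. Summing over disjoint windows and using (10) completes (b).

**Step III. Proof of (c).** The normal multipliers of $\alpha_\pm$ join into a multiplier $p_\Gamma$ of $\Gamma$. Indeed, at a junction both agree with $dP$ on $\{r=0\}$. Their remaining component is fixed by the vanishing of the Hamiltonian, since the control is the same on both sides and $r'\ne0$.

On a window, this multiplier is unique up to a positive factor. To see this, let $(p_0,p)$ be another one. Then $p-p_0p_\Gamma$ solves the homogeneous adjoint system, and its switching functions vanish at the switching times. For (5) these functions are affine and determine the solution, so the solution is zero. This is a rank condition, and it persists for $\theta$ near $\theta_0$.

Take optimal processes and windows on which $\int\mathcal E\to0$. On each window the process minimizes the action with fixed endpoints, so it has a multiplier. Along subsequences, the normalized multipliers converge to a positive multiple of $p_\Gamma$, and the treatment switching functions converge in $C^1$. For $p_\Gamma$ their zeros are simple, and the condition selecting $u_3=1$ is strict.

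Thus, given $\delta$, there is $\rho>0$ such that the conclusion of (c) holds on the middle period of every window with $\int\mathcal E\le\rho$. By (10) and (b), the total integral of $\mathcal E$ along an optimal process is bounded independently of $T$. The exceptional times are therefore covered by boundedly many unit intervals. ∎

## 4. Eradication of the stronger virus

The cycle of Section 3 is small. Its period has order $\beta_2-\beta_1$, and its gain over the steady state has order $(\beta_2-\beta_1)^4$. We now show that at other rates oscillation decides whether the stronger virus can be removed at all. For large $n$, take
$$
\beta_1=\beta_2=n^2,\quad b_1=b_2=n,\quad \varepsilon=n^3,\quad \gamma=\tfrac34n^{-3},\quad \sigma_1=\tfrac18,\quad \sigma_3=n^{-3},\quad k=n^{-4}. \tag{11}
$$
Let $\bar\sigma=\sigma_2+1$ be the largest removal rate of the stronger virus. Note that $\sqrt{3\varepsilon\gamma}=\frac32$ and $2\sqrt{\varepsilon\gamma}=\sqrt3$.

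**Proposition 3.** *Fix $\sigma_2>0$ with $\bar\sigma<2\sqrt{\varepsilon\gamma}$. For all sufficiently large $n$ in (11), and every initial state in $\Omega$, the following hold.*

*(a) If $\bar\sigma<\sqrt{3\varepsilon\gamma}$, every control satisfies $\liminf_{T\to\infty}\frac1T\int_0^TI_2\,dt>0$.*

*(b) Every control satisfies*
$$\int_0^TI_2\,dt\ge cT-C(1+\operatorname{Var}u_3).$$
*If $u_3(t)$ converges, then $\liminf_{T\to\infty}\frac1T\int_0^TI_2\,dt>0$, whatever $u_1,u_2$ are.*

*(c) If $\bar\sigma>\sqrt{3\varepsilon\gamma}$, there is a control under which $I_2\to0$ exponentially. Its campaign $u_3$ is eventually periodic, with values $0$ and $1$.*

*For initial states in a fixed compact subset of $\Omega$, (b) and (c) persist on an open neighbourhood of these rates.*

*Proof.* In this section put
$$x=n^2S,\qquad y=nW,\qquad j_i=n^3I_i,\qquad j=j_1+j_2,\qquad Y=x+y+j .$$
Let $G=\frac34$ and $\tilde u=u_3+kW$. Then $1-R\le Y/n$, and
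$$
\begin{aligned}
\dot x&=(GR-xj)/n-\tilde ux, & \tfrac d{dt}\log j_1&=x+y-j_2-\tfrac18-u_1,\\
\dot y&=\tilde ux/n-jy/n^2-y/n^3, & \tfrac d{dt}\log j_2&=x+y+j_1-\sigma_2-u_2 .
\end{aligned}
$$
For $z=y+x/n$ we have
$$n^2\dot z=GR-(x+y)j-y/n. \tag{12}$$
Since $j_2$ is bounded above, its equation gives
$$\int_0^Tj_2\,dt\ge\int_0^TY\,dt-\bar\sigma T-C. \tag{13}$$

**Step I. Arbitrary controls.** Define a bounded function $U$ by
$$GU=n^2\big(\tfrac32z-\tfrac12z^2\big)-\tfrac12(n-1)x^2 .$$
Direct differentiation gives
$$
\begin{aligned}
G\dot U={}&GR\big(\tfrac32-x-y\big)-j\Big(\tfrac32(x+y)-x^2-xy-y^2-\frac{xy}n\Big)\\
&-\frac yn\big(\tfrac32-z\big)+(n-1)\tilde ux^2 .
\end{aligned}
$$
Since $x^2+xy+y^2\ge\frac34(x+y)^2$, the bracket multiplying $j$ is at most $G$. Hence $\dot U\ge\frac32-(1+4/n)Y$. Integrating and using (13) proves (a).

**Step II. Nearly constant campaigns.** Consider an interval on which $u_3$ oscillates by at most $n^{-2}$. Put $q=n\inf u_3$ if $\inf u_3\ge n^{-2}$, and $q=0$ otherwise. In both cases $q\le n\tilde u\le q+3/n$. Define
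$$j_*=\sqrt G,\qquad x_*=\frac G{j_*+q},\qquad y_*=\frac{qx_*}{j_*},\qquad U=\frac{nx_*\log x+n^2y_*\log y}{j_*}.$$
Then $x_*+y_*=j_*$. Write $\hat x=x/x_*$ and $\hat y=y/y_*$, and omit the terms with $y_*$ when $q=0$. The arithmetic–geometric mean inequality gives
$$
\begin{aligned}
Y+\dot U&\ge x_*\Big(\hat x+\frac R{\hat x}\Big)+y_*\Big(\hat y+\frac R{\hat x}+\frac{\hat x}{\hat y}\Big)-y_*-\frac4n\\
&\ge(2x_*+3y_*)R-y_*-\frac4n\ \ge\ \sqrt3-\frac{3Y+4}n .
\end{aligned}
$$

The function $U$ is bounded above. It is also bounded below after the first two time units of the interval, by a constant depending only on the rates. Indeed,
$$\tfrac d{dt}(S+R)\ge c-C(S+R),\qquad \dot S\ge\gamma(S+R)-CS,$$
so $S\ge c$ after one unit. If $q>0$, then $W\ge c$ one unit later.

The interval $[0,T]$ splits into at most $C(1+\operatorname{Var}u_3)$ intervals of this kind. Therefore
$$\int_0^TY\,dt\ge\big(\sqrt3-O(1/n)\big)T-C(1+\operatorname{Var}u_3).$$
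If $u_3$ converges, a single interval covers all large times. Now (13) proves (b).

**Step III. The pulsed policy.** Let $\frac32<\bar\sigma<\sqrt3$, and put $\rho=\min\big(\frac1{16},\frac12(\bar\sigma-\frac32)\big)$. Suppose first that
$$x<\tfrac12,\qquad |y-\tfrac12|<\tfrac\rho2,\qquad \tfrac1{2n}<j_1<\tfrac2n,\qquad j_2<\tfrac1n. \tag{14}$$
Put $\tau=n^{3/2}$, and prescribe $j_1$ with period $2\tau$ as follows.

1. Keep its initial value for time $\tau-2n$.
2. Raise it log-linearly to $\frac32$ in time $n$.
3. Keep it at $\frac32$ for time $\tau$.
4. Lower it log-linearly to its initial value in time $n$.

Set $u_3=0$ in phase 3 and $u_3=1$ otherwise. Set $u_2=1$, and realize the prescription by
$$u_1=x+y-j_2-\tfrac18-\tfrac d{dt}\log j_1 .$$

We show that the bounds $|y-\frac12|\le\rho$ and $j_2\le1/n$ persist. While they hold, $x<\frac12+\frac1n$. This is because $\dot x\le G/n-x$ when $u_3=1$, and $\dot x\le(G-\frac32x)/n$ in phase 3. Thus
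$$\tfrac38-\rho-o(1)\le u_1\le\tfrac78+\rho+o(1),$$
and the control is admissible for large $n$.

In phase 1, $\log j_2$ decreases, and $x\le\frac12e^{-t}+O(1/n)$. The total change of $\log j_2$ in this phase is at most $(\frac12+\rho-\bar\sigma+o(1))\tau$. In the other phases its derivative is at most $\frac52+\rho-\bar\sigma+o(1)$. So $j_2$ never exceeds its value at the start of the period. Over one period, $\log j_2$ changes by at most
$$(3+2\rho-2\bar\sigma+o(1))\tau\le-\rho\tau .$$

By (12), $z$ moves by $O(n^{-1/2})$ within a period. Integrating the equation for $x$ over phase 3 gives $\int xj\,dt=(G+o(1))\tau$ there. The other phases contribute $o(\tau)$ to $\int(x+y)j\,dt$. Hence over one period $z$ changes by
$$\frac{3\tau}{2n^2}\Big(\frac12-z+o(1)\Big).$$
So $|z-\frac12|\le\frac34\rho$ at the start of every period. Both bounds persist, and $j_2\to0$ exponentially.

**Step IV. Reaching (14).** Start from any state, with $u_3=0$, $u_1=1$ and $u_2=\frac98-\sigma_2$. Then $y\to0$ exponentially, since $k<\sigma_3$, and $\dot j=j(x+y-\frac98)$. Let $\bar j=\frac23+o(1)$ be the value of $j$ at the equilibrium with $x=\frac98$ and $y=0$. The function
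$$n\int_{9/8}^x\frac{a-9/8}{a+G/n^3}\,da+j-\bar j\log j$$
has derivative at most $-c(x-\frac98)^2+Cy$. By Barbalat's lemma, $x\to\frac98$ and $\dot x\to0$, so $j\to\bar j$. Also $\frac d{dt}\log(j_2/j_1)=j$, so eventually $j_2>j_1$.

At a late time, switch to
$$u_1=1-\frac{3j_2}{4j},\qquad u_2=\frac98-\sigma_2+\frac{3j_1}{4j}.$$
These controls are admissible while $j_1\le j_2$, and they leave the equations for $x,y,j$ unchanged. Now $\frac d{dt}\log(j_2/j_1)=j-\frac34\le-c$. So we reach a state with
$$j_1=j_2\in[\tfrac14,\tfrac38],\qquad x\le\tfrac54,\qquad y\le1/n .$$

Restart the clock, and set $u_1=0$, $u_2=u_3=1$. Then $x\le\frac54e^{-t}+1/n$. While $y\le\frac1{16}$, we have $j_1\le Ce^{-ct}$, with constants independent of $n$.

Let $t_1$ be the first time after $y$ reaches $\frac1{16}$ at which $j_1=1/n$. For $t\le\min(t_1,n^2)$, equation (12) gives $y\le1$. Hence $j_2\le Ce^{-ct}$ and $j\le Ce^{-ct}+1/n$. Using (12) again,
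$$y=\frac{3t}{4n^2}+O(1/n),\qquad \log j_1=\frac{3t^2}{8n^2}-\frac t8+O(n).$$
Thus $t_1=n^2/3+O(n)$ and $y(t_1)=\frac14+o(1)$.

From then on, hold $j_1=1/n$ by the admissible control $u_1=x+y-j_2-\frac18$. The estimates for $x,y,j_2$ remain valid, and (14) holds when $y$ reaches $\frac12$. This proves (c).

**Step V. Nearby rates.** Fix $n$ and perturb the rates. In (13) and Step II, this changes the term $GR/x$ by a factor close to $1$, and the other terms by uniformly small amounts. The estimates of Step III have uniform slack. Step IV reaches the open set (14) in finite time, so finitely many open-loop controls serve a compact set of initial states. ∎

**Corollary 1.** *Take rates for which Proposition 3(b) and (c) hold, and fix an initial state. Let $f_1,h_1,h_2,h_3,L,g$ be arbitrary continuous functions on $[0,1]$. Let $f_2=Mf$, where $f$ is continuous and convex, $f(0)=0$, and $f>0$ on $(0,1]$.*

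*For all large $M$ and $T\ge T(M)$, every optimal control satisfies $\operatorname{Var}u_3\ge cT$. As $M\to\infty$, the optimal long-run cost per unit time stays bounded, while the best long-run cost per unit time with monotone $u_3$ tends to infinity.*

*Proof.* Let $C_0$ bound the absolute value of the running cost without $f_2$. By (c), $\inf J_T\le C_0T+C(M)$.

By (b), there are $c',c''>0$, independent of $M$, such that for large $T$ the bound $\operatorname{Var}u_3\le c'T$ implies $\int_0^TI_2\,dt\ge c''T$. Jensen's inequality then gives $J_T\ge(Mf(c'')-C_0)T$. Both claims follow. ∎

## 5. Conclusions

We have shown that the best defence in the SWIRS model need not settle down. For linear state costs and concave control costs, on an open set of parameters, the long-run optimum is a unique four-phase rotation of the two treatments. It arises because the effects of the two viruses on the susceptible and warned groups do not commute.

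For the rates (11), the threshold for eradicating the stronger virus is asymptotically $\sigma_2+1=\sqrt{3\varepsilon\gamma}$. Convergent campaigns fail up to $2\sqrt{\varepsilon\gamma}$. Between these values, monotone policies can be arbitrarily more expensive than optimal ones, for convex as well as concave control costs.

Both results concern particular regions of parameters. The first needs nearly equal rates $\beta_1,\beta_2$, and the second needs widely separated scales. It remains open whether the long-run optimum is stationary or periodic for generic parameters, in one population or on a network of clusters.

## References

Adu-Boahen, G., Day, T., Plank, M.J., and Hurford, A. (2026). Regional factors determine the feasibility of an elimination strategy. arXiv:2608.08956.

Artstein, Z. and Bright, I. (2010). Periodic optimization suffices for infinite horizon planar optimal control. *SIAM J. Control Optim.*, 48.

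Bayen, T., Rapaport, A., and Tani, F.Z. (2020). Improvement of performances of the chemostat used for continuous biological water treatment with periodic controls. *Automatica*, 121.

Behncke, H. (2000). Optimal control of deterministic epidemics. *Optimal Control Appl. Methods*, 21, 269–285.

Benaïm, M. and Lobry, C. (2016). Lotka–Volterra with randomly fluctuating environments or "how switching between beneficial environments can make survival harder". *Ann. Appl. Probab.*, 26.

Bittanti, S., Fronza, G., and Guardabassi, G. (1973). Periodic control: a frequency domain approach. *IEEE Trans. Automat. Control*, 18.

Eshghi, S., Khouzani, M.H.R., Sarkar, S., and Venkatesh, S.S. (2016). Optimal patching in clustered malware epidemics. *IEEE/ACM Trans. Netw.*, 24.

Goh, B.S. (1966). Necessary conditions for singular extremals involving multiple control variables. *SIAM J. Control*, 4.

Grass, D., Wrzaczek, S., Caulkins, J.P., et al. (2024). Riding the waves from epidemic to endemic: viral mutations, immunological change and policy responses. *Theor. Popul. Biol.*, 156, 46–65.

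Khouzani, M.H.R., Sarkar, S., and Altman, E. (2012). Optimal dissemination of security patches in mobile wireless networks. *IEEE Trans. Inform. Theory*, 58.

Miele, A. (1962). Extremization of linear integrals by Green's theorem. In G. Leitmann (ed.), *Optimization Techniques*. Academic Press.

Noronha, R.F. and Kaneko, K. (2026). A loser in both environments can survive by switching between them. arXiv:2607.04204.

Park, Y., Jang, J., and Kim, Y. (2026). Vaccination in minimum time with rates depending on the state: a criterion for a single switch. arXiv:2610.23095.

Pugliese Carratelli, G., Cheng, X., Parag, K.V., and Lestas, I. (2025). Fundamental limits on taming infectious disease epidemics. arXiv:2509.11764.

Taynitskiy, V., Gubar, E., Fedyanin, D., Petrov, I., and Zhu, Q. (2020). Optimal control of joint multi-virus infection and information spreading. arXiv:2007.09745.

Trélat, E. and Zhang, C. (2018). Integral and measure-turnpike properties for infinite-dimensional optimal control systems. *Math. Control Signals Systems*, 30. arXiv:1705.02762.

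Zelikin, M.I. and Borisov, V.F. (1994). *Theory of Chattering Control*. Birkhäuser.
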